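\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\title{How Many Independent Fragments Does a Relational Sample Contain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From the substructure induced by $n$ random individuals of a relational structure, one can simulate $\lfloor n/k\rfloor$ independent size-$k$ fragments of the whole structure, provided that its size $N$ is known. We ask how much must be known about $N$. If $N$ is only known to lie between $N_1$ and $N_2$, we show that the best total variation error for $m$ fragments is of order $\min\{1,\,mk\sqrt{\tau}\,(1/N_1-1/N_2)\}$, whenever $\sqrt\tau\le m\le n/k$ and $N_2\ge k\tau$. Here $\tau$ is the number of ways in which one individual can be related to $k-1$ others. Thus a large sample from a graph of unknown size yields $\Theta(\varepsilon n/(k2^{k/2}))$ fragments at error $\varepsilon$, and $k/2+\log_2(1/\varepsilon)+O(1)$ bits about $N$ are necessary and sufficient to obtain all $\lfloor n/k\rfloor$. The proof also gives a sharp finite de Finetti type inequality for disjoint fragments. For known $N$, we show that $\lfloor n/k\rfloor$ is optimal for exact simulation, and we find the larger threshold for approximate simulation.
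\end{abstract}

\section{Introduction}

Relational data often consist of a single piece of a large structure, such as the network of friendships among $n$ people chosen at random from a population of $N$. Most learning algorithms and statistical tests expect many independent examples instead. One can try to supply them with small fragments of the observed piece, but these fragments are dependent. If they are drawn freely, they share individuals more often than fragments of the population would. If they are kept disjoint, they share individuals too rarely.

The generalization bounds of Ku\v{z}elka, Wang and Schockaert \cite{kws} rest on a procedure, first given in \cite{kwds}, that produces exactly the right amount of overlap. It turns the sample into $\lfloor n/k\rfloor$ fragments of size $k$ that are distributed as independent fragments of the population. The procedure takes $N$ as an input. In \cite[Section 6.1]{kws} it is pointed out that $N$ may be unavailable, and the procedure is used there only inside proofs.

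This raises the question of how many independent fragments \emph{any} procedure can extract, and how the answer depends on what is known about $N$. We show that knowledge of $N$ is indispensable, and we determine its value. For graphs, ignorance of $N$ reduces the number of fragments by a factor of order $2^{k/2}$ at a small constant error. The loss is repaired by about $k/2$ bits of information on $N$, however large $n$ and $N$ are. The scale $2^{k/2}$ is much smaller than the one suggested by classical finite de Finetti theorems, which is the square root of the number of possible fragments, or $2^{(1/4+o(1))k^2}$.

\section{Preliminaries}

We fix a function-free language with finitely many predicates, at least one of which has arity two or more, and with as many constants as are needed. We call the constants \emph{individuals}. All statements and proofs apply equally to simple graphs, where there is one atom for each unordered pair of distinct individuals. Throughout, $2\le k\le n$. The letters $c$ and $C$ denote positive constants that depend only on the language and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix.

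\subsection{Relational Learning Setting}

\subsubsection{Examples and fragments}

We work in the setting of \cite{kwds,kws}. An \emph{example} $\Psi$ consists of a finite domain of individuals and a truth value for every ground atom over this domain. Its \emph{size} is the size of the domain. For a subset $S$ of the domain, the \emph{fragment} $\Psi\langle S\rangle$ is the restriction of $\Psi$ to $S$. An example is \emph{empty} if all its atoms are false.

There is an unknown \emph{global example} $\aleph$ of size $N\ge n$. We observe the \emph{training example} $\Upsilon$, which is the fragment of $\aleph$ on a uniformly random set of $n$ individuals.

We write $Q_\Psi$ for the distribution of the isomorphism type of $\Psi\langle S\rangle$, where $S$ is a uniformly random $k$-subset of the domain. This distribution records the probabilities $Q_{\Psi,k}(\Phi)$ from \cite{kws} for all constant-free theories $\Phi$.

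\subsubsection{Counting extensions}

The language enters our bounds through a single parameter.

\begin{definition}[Extension number]
Among the ground atoms over a set of $k$ individuals, consider those that mention one given individual. The \emph{extension number} $\tau$ is the number of truth assignments to these atoms.
\end{definition}

\begin{example}
For simple graphs, $\tau=2^{k-1}$. For a language with one unary and one binary predicate, $\tau=2^{2k}$. In both cases the number of isomorphism types of size $k$ is $2^{\Theta(k^2)}$.
\end{example}

\subsection{Extractors}

\begin{definition}[Extraction error]
An \emph{extractor} is a randomized map from the isomorphism type of $\Upsilon$ to a sequence of $m$ isomorphism types of size $k$. Its \emph{error} on $\aleph$ is the total variation distance between $Q_\aleph^{\otimes m}$ and the law of its output, taken over both $\Upsilon$ and its own randomness. For a nonempty set $\cN\subseteq\{n,n+1,\dots\}$, we let $\err_m(\cN)$ be the infimum, over extractors, of the supremum of the error over all $\aleph$ whose size belongs to $\cN$.
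\end{definition}

An extractor has unlimited computing power, and it may output fragments that do not occur in $\Upsilon$. Access to the names of the individuals would not help it, since the worst case includes every renaming of $\aleph$. Clearly $\err_1(\cN)=0$, and $\err_m(\cN)$ is nondecreasing in $m$.

\section{Motivation}

Suppose that an algorithm succeeds with probability $p$ on $m$ independent fragments. On the output of an extractor with error $\varepsilon$, it succeeds with probability at least $p-\varepsilon$. This holds for every learner, test or confidence procedure. The averaging argument in \cite{kws} does not require $N$ to be known, but it transfers only bounds on convex functions of the empirical distribution.

As we will see in Lemma \ref{lem:resample}, the problem is also equivalent to a question about resampling. If we keep drawing random fragments from a training example, when does it become possible to notice that they were not drawn from the global example? The following heuristic calculation suggests the answer.

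\begin{example}\label{ex:fingerprint}
Suppose that a $1/k$ fraction of the individuals are rare, so that a typical fragment contains about one of them. Its relations to the other $k-1$ individuals form a fingerprint with $\tau$ possible values. Suppose also that fingerprints from different fragments can be compared. Among $m$ fragments there are about $m^2/\tau$ accidental matches, with standard deviation about $m/\sqrt\tau$. In addition, about $m^2k/N$ matches arise because the same rare individual is drawn twice. Confusing $N_1$ with $N_2$ therefore shifts the number of matches by about $mk\sqrt\tau\,(1/N_1-1/N_2)$ standard deviations.
\end{example}

We will show that comparable fingerprints can be built into a global example, and that no other effect is larger by more than a constant factor.

\section{Summary of the Results}

For a set $\cN$ of possible sizes, let
\[
\delta(\cN)=\frac1{\min\cN}-\frac1{\sup\cN},\qquad\text{where }1/\infty=0 .
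\]
Our main theorem shows that this number measures the cost of not knowing $N$.

\begin{theorem}\label{thm:main}
Let $2\le m\le n/k$. For every set $\cN$ of possible sizes,
\[
\err_m(\cN)\le 50\,mk\sqrt\tau\,\delta(\cN).
\]
If moreover $m\ge\sqrt\tau$ and $\sup\cN\ge k\tau$, then
\[
\err_m(\cN)\ge c\,\min\bigl\{1,\ mk\sqrt\tau\,\delta(\cN)\bigr\}.
\]
\end{theorem}

The upper bound is achieved by the procedure of \cite{kwds,kws}, run with $\min\cN$ in place of $N$. Outside the range of the lower bound, we determine the error up to a factor $O(k)$; see Remark \ref{rem:small}.

\begin{corollary}\label{cor:bits}
There is $\varepsilon_0>0$, depending only on the language, such that the following statements hold for $0<\varepsilon\le\varepsilon_0$ and $n\ge k\tau/\varepsilon$.
\begin{enumerate}
\item If nothing is known about $N$, the largest number of fragments that can be extracted with error at most $\varepsilon$ is $\Theta\bigl(\varepsilon n/(k\sqrt\tau)\bigr)$.
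\item Suppose that the extractor receives a $b$-bit message which is a function of $N$. The least $b$ for which $\lfloor n/k\rfloor$ fragments can be extracted with error at most $\varepsilon$, for all $N\ge n$, is $\frac12\log_2\tau+\log_2(1/\varepsilon)+O(1)$.
\end{enumerate}
\end{corollary}

The same method controls the dependence between disjoint fragments.

\begin{theorem}\label{thm:disjoint}
Let $\aleph$ have size $N\ge mk$. Let $(S_1,\dots,S_m)$ be a uniformly random sequence of pairwise disjoint $k$-subsets of its domain. The joint law of the isomorphism types of $\aleph\langle S_1\rangle,\dots,\aleph\langle S_m\rangle$ is within total variation distance $18\,mk\sqrt\tau/N$ of $Q_\aleph^{\otimes m}$.
\end{theorem}

Cutting $\Upsilon$ into disjoint blocks is an extractor that does not use $N$. By Theorem \ref{thm:main}, the order of the bound in Theorem \ref{thm:disjoint} therefore cannot be improved, and this simple extractor also attains the rate in the first part of Corollary \ref{cor:bits}.

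It remains to consider more than $n/k$ fragments when $N$ is known. Example 4 of \cite{kws} suggests that $\lfloor n/k\rfloor$ is the limit. This is true for exact simulation, but not once a vanishing error is allowed.

\begin{theorem}\label{thm:known}
Let $N>n$, $\alpha=n/N$, $0<\eta\le1$, and $m^*=\ln(1-\alpha)/\ln(1-k/N)$.
\begin{enumerate}
\item $\err_m(\{N\})=0$ if and only if $m\le\lfloor n/k\rfloor$.
\item If $m\le(1-\eta)m^*$, then $\err_m(\{N\})\le\exp\bigl(-\eta^2(1-\alpha)^2n/2\bigr)$.
\item If $m\ge(1+\eta)m^*$, then $\err_m(\{N\})\ge\eta(1-\alpha)/16-1/(2n)$.
\end{enumerate}
\end{theorem}

For instance, if half of a large population is observed, then $m^*\approx1.39\,n/k$.

\section{Related Work}

The exact extractor for known $N$ is Lemma 3 of \cite{kwds} and Lemma 1 of \cite{kws}. Recently, Ai, Chen, Ku\v{z}elka and Wang \cite{ai} replaced $\lfloor n/k\rfloor$ by $n/k$ in the resulting concentration inequalities. Their result compares moment-generating functions and does not concern simulation. Klusowski and Wu \cite{kw} study the estimation of individual motif counts from sampled vertices. We are not aware of earlier lower bounds for extractors, or of an analysis with a misspecified $N$.

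The closest earlier results compare sampling with and without replacement. Freedman's birthday bound \cite{freedman} gives an error of order $m^2k^2/N$ in Theorem \ref{thm:disjoint}, which is useful only up to about $\sqrt N/k$ fragments. The bounds of Stam \cite{stam} and of Diaconis and Freedman \cite{df} are linear in $m$ but depend on the alphabet. If the blocks of a random partition are treated as an exchangeable sequence over the set $\Omega$ of isomorphism types, Stam's bound gives distance $O(mk\sqrt{|\Omega|}/N)$ from a mixture of product laws. Theorem \ref{thm:disjoint} replaces $|\Omega|$ by $\tau$, and the mixture by a single product law. Its proof follows Stam in using relative entropy.

Han and Niles-Weed \cite{hnw} prove spectral $\chi^2$ bounds and de Finetti theorems for permutation mixtures. In their model each observation is a noisy view of one individual, whereas a fragment depends jointly on $k$ individuals. In sample amplification \cite{agsv,aghsv}, the task is to turn an i.i.d.\ sample into a larger one with small total variation error. Our definition of error is the same as theirs, and Theorem \ref{thm:known} can be read as a relational result of that kind.

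Several ingredients of our proofs are standard. These are the second-moment formula for mixtures of products \cite{is}, tests that count collisions \cite{gr}, the first-moment argument for asymmetry of random graphs \cite{er}, and the degree obstruction to unbiased estimation \cite{halmos}. Measuring complexity after fixing all but one argument is the idea behind the graph VC-dimension of Livni and Mansour \cite{lm}. Used directly, it would give $k^2\tau$ in place of $k\tau$ in Lemma \ref{lem:overlap}. To get the sharp order, we let sets of arguments of every size vary.

\section{Derivation of the Bounds}

Section \ref{sec:resample} reduces extraction to comparing a global example with a random part of it. We reach that part by deleting one individual at a time, and Section \ref{sec:delete} bounds the effect of a deletion by the trace of a covariance matrix. Section \ref{sec:overlap} bounds this trace, which proves the upper bound in Theorem \ref{thm:main} and Theorem \ref{thm:disjoint}. Section \ref{sec:lower} turns Example \ref{ex:fingerprint} into the lower bound. Theorem \ref{thm:known} is proved in Section \ref{sec:known}.

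\subsection{From Extractors to Resampling}\label{sec:resample}

Given $\aleph$ of size $N$, delete its individuals in uniformly random order. Let $\Psi_j$ be the fragment that remains when $j$ individuals are left, and put
\[
P_j=\E\bigl[Q_{\Psi_j}^{\otimes m}\bigr].
\]
Thus $P_N=Q_\aleph^{\otimes m}$. For $L\le N$, let $\Delta(L,N)$ be the maximum of $\tv(P_L,P_N)$ over all $\aleph$ of size $N$.

\begin{lemma}\label{lem:resample}
If $mk\le n$ and $L=\min\cN$, then
\[
\tfrac12\sup_{N\in\cN}\Delta(L,N)\le\err_m(\cN)\le\sup_{N\in\cN}\Delta(L,N).
\]
\end{lemma}

\begin{proof}
For the upper bound we run the procedure of \cite{kwds,kws} with nominal size $L$. Draw $m$ independent uniform $k$-subsets of $\{1,\dots,L\}$. Map their union, which has at most $n$ elements, into the domain of $\Upsilon$ by a uniform injection. Output the types of the fragments on the $m$ images. Since $\Upsilon$ is a uniform sample, the map is a uniform injection into the domain of $\aleph$. It can thus be viewed as the restriction of a uniform injection defined on all of $\{1,\dots,L\}$. Hence the output has law $P_L$.

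For the lower bound, take an extractor with error at most $\varepsilon$ for all sizes in $\cN$, and an $\aleph$ of size $N\in\cN$. A training example drawn from $\Psi_L$ is distributed as one drawn from $\aleph$. Conditionally on $\Psi_L$, the law of the output is within $\varepsilon$ of $Q_{\Psi_L}^{\otimes m}$. Its unconditional law is therefore within $\varepsilon$ of both $P_L$ and $P_N$.
\end{proof}

\subsection{Deleting One Individual}\label{sec:delete}

Let $V$ be a set of size $j\ge2k$, let $S$ be a uniform $k$-subset of $V$, and let $F$ be any function of $S$. Write $Q$ for the law of $F$, and $Q^v$ for its law given $v\notin S$. Define
\[
p=\frac kj,\qquad \pi_v=P[v\in S\mid F],\qquad B_{vw}=\frac{\Cov(\pi_v,\pi_w)}{(1-p)^2}\quad(v,w\in V).
\]
We have $\E\pi_v=p$, and Bayes' rule gives
\begin{equation}\label{eq:bayes}
\frac{dQ^v}{dQ}=1-\frac{\pi_v-p}{1-p}.
\end{equation}
We use the divergence $\chi^2(P\,\|\,Q)=\E_Q(dP/dQ-1)^2$.

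\begin{lemma}\label{lem:delete}
The matrix $B$ satisfies $\|B\|\le3k/j$. If $mk\le j$, then
\[
\chi^2\Bigl(\frac1j\sum_{v\in V}(Q^v)^{\otimes m}\,\Big\|\,Q^{\otimes m}\Bigr)\le\frac{31\,m^2k\,\tr B}{j^3}.
\]
\end{lemma}

\begin{proof}
The vector $\pi$ is a conditional expectation of the indicator vector of $S$. Its covariance matrix is thus dominated by that of the indicator vector, whose norm is $p(1-p)j/(j-1)$. Hence $\|B\|\le kj/((j-k)(j-1))\le3k/j$.

Since $\sum_v\pi_v=k$, the entries of $B$ sum to zero. By \eqref{eq:bayes}, the divergence equals
\[
\frac1{j^2}\sum_{v,w}\bigl((1+B_{vw})^m-1\bigr)=\frac1{j^2}\sum_{v,w}\bigl((1+B_{vw})^m-1-mB_{vw}\bigr).
\]
As $m|B_{vw}|\le m\|B\|\le3$, each summand on the right is at most $e^3m^2B_{vw}^2/2$. Finally, $B$ is positive semidefinite, so $\sum_{v,w}B_{vw}^2\le\|B\|\tr B$.
\end{proof}

\subsection{Bounding the Overlap of Isomorphic Fragments}\label{sec:overlap}

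Now let $V$ be the domain of an example $\Psi$, and let $F$ be the isomorphism type of $\Psi\langle S\rangle$. Then $\E\|\pi\|^2$ is the expected size of $S\cap S'$, where $S'$ is uniform among the sets that induce a fragment isomorphic to $\Psi\langle S\rangle$. The next lemma bounds this overlap. Its proof shows that only a few members of a fragment can be identified with nearly the full precision $\tau$, because their fingerprints share atoms.

\begin{lemma}\label{lem:overlap}
For every example of size $j\ge2k$, we have $\E\|\pi\|^2\le80\,k\tau/j$. Consequently $\tr B\le320\,k\tau/j$.
\end{lemma}

\begin{proof}
For each type $\gamma$ that occurs, let $\phi_\gamma$ be the value of $\pi/\|\pi\|$ on the event $F=\gamma$. This is a nonnegative unit vector indexed by $V$. List $S$ in random order as $X_1,\dots,X_k$, and put $Y_a=\phi_F(X_a)$. Then
\[
\E\Bigl[\sum_aY_a\Bigm|F\Bigr]=\langle\pi,\phi_F\rangle=\|\pi\|,
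\qquad\text{so}\qquad
\E\|\pi\|^2\le\E\Bigl(\sum_aY_a\Bigr)^2 .
\]

Fix a set $I$ of $i$ positions, and condition on the individuals at the other positions. At most $i\log_2\tau-\binom i2$ atoms of the fragment mention a position in $I$. Indeed, for each pair of positions in $I$ some atom mentions exactly this pair, and that atom is counted twice in $i\log_2\tau$. So $F$ has at most $\tau^i2^{-\binom i2}$ possible values under the conditioning. Each value of $(X_a)_{a\in I}$ has conditional probability at most $(j-k)^{-i}\le(2/j)^i$. For each fixed $\gamma$, the sum of $\prod_{a\in I}\phi_\gamma(x_a)^2$ over all $(x_a)\in V^I$ is one. Summing over the possible values of $F$, we obtain
\[
\E\prod_{a\in I}Y_a^2\le\Bigl(\frac{2\tau}{j}\Bigr)^i2^{-\binom i2}.
\]

Let $Y_{(1)}\ge\dots\ge Y_{(k)}$ be the $Y_a$ in decreasing order. Then $Y_{(i)}^{2i}\le\sum_{|I|=i}\prod_{a\in I}Y_a^2$. Jensen's inequality and $\binom ki\le k^i$ now give
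\[
\E Y_{(i)}^2\le\bigl(\E Y_{(i)}^{2i}\bigr)^{1/i}\le\frac{2k\tau}{j}\,2^{-(i-1)/2}.
\]
By Minkowski's inequality,
\[
\E\Bigl(\sum_aY_a\Bigr)^2\le\frac{2k\tau}j\Bigl(\sum_{i\ge1}2^{-(i-1)/4}\Bigr)^2\le\frac{80\,k\tau}j .
\]
The bound on the trace follows because $(1-p)^{-2}\le4$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $L=\min\cN$ and $L<j\le N$, so that $j\ge mk\ge2k$. Apply Lemmas \ref{lem:delete} and \ref{lem:overlap} conditionally on $\Psi_j$. The inequality $\tv\le\frac12\sqrt{\chi^2}$ and the convexity of $\tv$ give
\[
\tv(P_{j-1},P_j)\le\frac12\Bigl(\frac{31\cdot320\,m^2k^2\tau}{j^4}\Bigr)^{1/2}\le\frac{50\,mk\sqrt\tau}{j^2}.
\]
Since $\sum_{j=L+1}^Nj^{-2}\le1/L-1/N$, the claim follows from Lemma \ref{lem:resample}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disjoint}]
We may assume $m\ge2$ and $mk\le N/2$, as the bound is trivial otherwise. Let $X_1,\dots,X_N$ be a random ordering of the domain. Let $\Gamma_a$ be the type induced by its $a$-th block of $k$ individuals. Each $\Gamma_a$ has law $Q_\aleph$. By the chain rule and data processing, the relative entropy of $(\Gamma_1,\dots,\Gamma_m)$ with respect to $Q_\aleph^{\otimes m}$ is
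\[
\sum_{a=2}^mI(\Gamma_a;\Gamma_1,\dots,\Gamma_{a-1})\le\sum_{a=2}^m\ \sum_{i=1}^{(a-1)k}I(\Gamma_a;X_i\mid X_1,\dots,X_{i-1}).
\]
Fix $X_1,\dots,X_{i-1}$, and apply the notation of Section \ref{sec:delete} to the remaining example, whose size is $j\ge N/2$. The conditional law of $\Gamma_a$ is $Q$, and it becomes $Q^v$ when we are also given $X_i=v$. Relative entropy is at most $\chi^2$, and $\chi^2(Q^v\,\|\,Q)=B_{vv}$. Each term on the right is thus at most $\tr B/j\le1280\,k\tau/N^2$. There are at most $m^2k/2$ terms, so Pinsker's inequality bounds the distance by $\sqrt{320}\,mk\sqrt\tau/N$.
\end{proof}

\subsection{From Fingerprints to Lower Bounds}\label{sec:lower}

A \emph{fingerprint map} sends each isomorphism type of size $k$ to an element of $\{0,e_1,\dots,e_D\}$, where $e_1,\dots,e_D$ is the standard basis of $\mathbb R^D$. The value $0$ means that no fingerprint was read. The next two lemmas are proved in the appendix. The first one provides fingerprints that rarely coincide and that are correlated with the presence of specific individuals.

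\begin{lemma}\label{lem:finger}
Let $1\le t\le\tau$ and $N\ge\max\{2k,kt\}$. There are an example $\aleph$ of size $N$, a fingerprint map $z$ with $D\le t$, and sets of individuals $A_1,\dots,A_D$ with the following property. If $S$ is a uniform $k$-subset of the domain, $Z=z(\aleph\langle S\rangle)$ and $W_x=|S\cap A_x|$, then
\[
\|\E Z\|^2\le\frac Ct\qquad\text{and}\qquad\sum_{x=1}^D\frac{\Cov(Z_x,W_x)^2}{\Var W_x}\ge c .
\]
\end{lemma}

\begin{lemma}\label{lem:moment}
Let $Z^1,\dots,Z^m$ be i.i.d.\ in $\{0,e_1,\dots,e_D\}$ with mean $q'$. Let $q\in\mathbb R^D$ and $T=\sum_{a<b}\langle Z^a-q,Z^b-q\rangle$. Then
\[
(\E T^4)^{1/4}\le C\bigl(1+m\|q\|+m^2\|q'-q\|^2\bigr).
\]
\end{lemma}

If the mean of a statistic moves by $\varepsilon$ standard deviations, this alone gives only a distance of order $\varepsilon^2$. To obtain order $\varepsilon$, we use Lemma \ref{lem:delete} once more, to show that the shift does not come from the tails.

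\begin{lemma}\label{lem:lower}
Let $2\le m\le L/k$, $L<N$ and $1\le t\le\min\{\tau,m^2,N/k\}$. With $\delta=1/L-1/N$,
\[
\Delta(L,N)\ge c\,\min\{1,\ mk\sqrt t\,\delta\}.
\]
\end{lemma}

\begin{proof}
Since $mk\delta\le1$, we may decrease $t$ if necessary and assume that $\varepsilon:=mk\sqrt t\,\delta\le1$. Put $\sigma=m/\sqrt t\ge1$, so that $m^2k\delta=\varepsilon\sigma$. Take $\aleph$ and $z$ from Lemma \ref{lem:finger}. Let $q_j$ be the mean of $z$ under $Q_{\Psi_j}$, and consider the statistic
\[
T(\gamma_1,\dots,\gamma_m)=\sum_{a<b}\langle z(\gamma_a)-q_N,\ z(\gamma_b)-q_N\rangle .
\]

\emph{The mean of $T$.} Let $S$ be a uniform $k$-subset of the domain of $\Psi_L$, and put $\overline W_x=\E[W_x\mid\Psi_L]$. Given $S$, the other $L-k$ individuals of $\Psi_L$ are a uniform sample from the complement of $S$. Hence
\[
\E[\overline W_x\mid S]=\frac kL\Bigl(W_x+\frac{L-k}{N-k}\bigl(|A_x|-W_x\bigr)\Bigr).
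\]
This is an affine function of $W_x$ with slope $\theta=\frac{k(N-L)}{L(N-k)}\ge k\delta$. It follows that $\Cov(q_{L,x},\overline W_x)=\theta\Cov(Z_x,W_x)$ and $\Var\overline W_x=\theta\Var W_x$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:finger},
\[
\E\|q_L-q_N\|^2=\sum_x\Var q_{L,x}\ge\theta\sum_x\frac{\Cov(Z_x,W_x)^2}{\Var W_x}\ge ck\delta .
\]
Therefore, for a constant $c_1>0$,
\begin{equation}\label{eq:shift}
\E_{P_L}T-\E_{P_N}T=\binom m2\E\|q_L-q_N\|^2\ge c_1\varepsilon\sigma .
\end{equation}

\emph{The fourth moment of $T$.} The sequence $q_N,q_{N-1},\dots,q_L$ is a martingale. Condition on $\Psi_j$, and use the notation of Section \ref{sec:delete} with $F=Z$, the fingerprint of a random fragment of $\Psi_j$. If $v$ is deleted next, the increment is
\[
-\frac{\Cov(\pi_v,Z)}{1-p}=p\bigl(\E[Z\mid v\notin S]-\E[Z\mid v\in S]\bigr).
\]
The right side has norm at most $2p\le2/m$. For each $x$ we have $\sum_v\Cov(\pi_v,Z_x)^2/(1-p)^2\le\|B\|\Var Z_x$, and $\sum_x\Var Z_x\le1$. The conditional second moment of the increment is thus at most $\|B\|/j\le3k/j^2$. These bounds sum to at most $3k\delta$.

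We now use the Burkholder--Rosenthal inequality for martingales in a Hilbert space \cite[Theorem 4.1]{pinelis}. It implies that a martingale starting at zero, with increments of norm at most $b$ and conditional second moments summing to at most $s^2$, has $L^8$ norm at most $C(s+b)$. Thus, for $L\le j\le N$,
\[
\bigl(\E\|q_j-q_N\|^8\bigr)^{1/8}\le C\bigl(\sqrt{k\delta}+1/m\bigr)\le C\sqrt\sigma/m .
\]
We also have $m\|q_N\|\le C\sigma$. Lemma \ref{lem:moment}, applied conditionally on $\Psi_j$, gives
\begin{equation}\label{eq:fourth}
\E_{P_j}T^4\le C\sigma^4\qquad(L\le j\le N).
\end{equation}

\emph{Truncation.} Let $G$ be $T$ clipped to the interval $[-K\sigma,K\sigma]$, and let $R=T-G$. Then $|R|\le T^2/(K\sigma)$, so \eqref{eq:fourth} gives $\E_{P_j}R^2\le C\sigma^2/K^2$.

The function $R$ depends only on fingerprints. Since $F=Z$ takes at most $D+1$ values, its matrix $B$ has rank at most $D\le t$, and so $\tr B\le3kt/j$. We apply Lemma \ref{lem:delete} and the Cauchy--Schwarz inequality conditionally on $\Psi_j$, and then average. This gives
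\[
\bigl|\E_{P_{j-1}}R-\E_{P_j}R\bigr|\le\frac{Cmk\sqrt t}{j^2}\bigl(\E_{P_j}R^2\bigr)^{1/2}.
\]
Summing over $j$, we get $|\E_{P_L}R-\E_{P_N}R|\le C\varepsilon\sigma/K$. Choose the constant $K$ so that this is at most $c_1\varepsilon\sigma/2$. Then \eqref{eq:shift} yields
\[
c_1\varepsilon\sigma/2\le\E_{P_L}G-\E_{P_N}G\le2K\sigma\,\tv(P_L,P_N).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
We may assume that $\cN$ has at least two elements. Combine Lemmas \ref{lem:resample} and \ref{lem:lower}, with $t=\tau$, $L=\min\cN$ and $N=\max\cN$. If $\cN$ is unbounded, let $N$ tend to infinity in $\cN$ instead.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bits}]
Let $c\le1$ be the constant of Theorem \ref{thm:main}. In the first part, $\delta(\cN)=1/n$. The value $m=1$ is achievable, and so is every $m\le\varepsilon n/(50k\sqrt\tau)$. If $\varepsilon_0$ is small enough, then $m=\lceil2\varepsilon n/(ck\sqrt\tau)\rceil$ lies between $2\sqrt\tau$ and $n/k$, and its error is at least $\min\{c,2\varepsilon\}>\varepsilon$. Monotonicity in $m$ finishes this part.

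In the second part, $m=\lfloor n/k\rfloor\ge\tau$ and $n/2\le mk\le n$. Divide $(0,1/n]$ into $\lceil50\sqrt\tau/\varepsilon\rceil$ equal intervals. By Theorem \ref{thm:main}, it suffices to be told which of them contains $1/N$. Conversely, the set $\cN$ of sizes that share a message must satisfy $\delta(\cN)\le C\varepsilon/(n\sqrt\tau)$. It therefore contains at most $1+4C\varepsilon n/\sqrt\tau$ of the sizes $n,\dots,2n$. Since $\varepsilon n\ge\sqrt\tau$, the number of messages is $\Omega(\sqrt\tau/\varepsilon)$.
\end{proof}

\begin{remark}\label{rem:small}
Let $N_2=\sup\cN$. For all $2\le m\le n/k$, Lemma \ref{lem:lower} gives the lower bound of Theorem \ref{thm:main} with $\min\{\tau,m^2,N_2/k\}$ in place of $\tau$. In particular, not even two fragments can be extracted exactly unless $N$ is known exactly. The upper bound holds with $\min\{\tau,m^2k^2,N_2\}$ in place of $\tau$, so the two bounds always determine the error up to a factor $O(k)$.
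\end{remark}

To get $N_2$ in this upper bound, use $\tr B\le j\|B\|\le3k$ instead of Lemma \ref{lem:overlap}. To get $m^2k^2$, let $U$ be the size of the union of $m$ independent uniform $k$-subsets of a $j$-set. Deleting a random element beforehand multiplies their joint law by $(j-U)/\E(j-U)$. Since $\E|U-\E U|\le2\E(mk-U)\le m^2k^2/j$ and $\E(j-U)\ge j/4$, we obtain $\tv(P_{j-1},P_j)\le2m^2k^2/j^2$.

\subsection{Extracting Fragments When the Size Is Known}\label{sec:known}

\begin{proof}[Proof of Theorem \ref{thm:known}]
\emph{Part 1.} If $mk\le n$, the error is zero by Lemma \ref{lem:resample}. Suppose that $mk>n$ and that the error is zero. Extractors form a compact set, so some extractor is exact. For $0\le a\le N$, consider the global example whose true atoms are precisely those over a fixed set of $a$ individuals. The type of $\Upsilon$ depends only on the number $i$ of these individuals that are sampled, and $i$ has probability $\binom ai\binom{N-a}{n-i}/\binom Nn$. The probability of any output is thus a polynomial in $a$ of degree at most $n$.

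The probability that all atoms of all $m$ fragments are true must equal $\binom ak^m/\binom Nk^m$. Taking the $(n+1)$-st finite difference at zero, we get
\[
\sum_{a=0}^{n+1}(-1)^{n+1-a}\binom{n+1}{a}\binom ak^m=0 .
\]
By inclusion--exclusion, the left side counts the sequences of $m$ subsets of size $k$ that cover $\{1,\dots,n+1\}$. Such sequences exist because $mk\ge n+1$, which is a contradiction.

\emph{Part 2.} Run the procedure from the proof of Lemma \ref{lem:resample} with $L=N$. If the union of the $m$ sets has size $U>n$, output anything. The error is at most $P[U>n]$. We have $\E U=N(1-(1-\alpha)^{m/m^*})$, so
\[
n-\E U\ge N(1-\alpha)\bigl((1-\alpha)^{-\eta}-1\bigr)\ge\eta(1-\alpha)n .
\]
The membership indicators of a uniform $k$-subset are negatively associated. This property is preserved by joining independent families and by taking increasing functions of disjoint sets of variables \cite{jdp}. Hence $U$ is a sum of negatively associated indicators, and the Chernoff bound gives $P[U>n]\le\exp(-(n-\E U)^2/(2n))$.

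\emph{Part 3.} Let $a=\lfloor N/n\rfloor$. Let $\aleph_0$ be empty. In $\aleph_1$, let an atom be true exactly when it mentions one of $a$ special individuals. For $k\le s\le n$, a random fragment of $\aleph_1$ of size $s$ is empty with probability
\[
g(s)=\prod_{i=0}^{a-1}\Bigl(1-\frac s{N-i}\Bigr).
\]
Consider an extractor with worst-case error $\varepsilon$. Because of $\aleph_0$, it maps an empty training example to $m$ empty fragments with probability at least $1-\varepsilon$. Because of $\aleph_1$, we then have $(1-\varepsilon)g(n)\le g(k)^m+\varepsilon$. Thus $2\varepsilon\ge g(n)-g(k)^m$.

Put $\rho=(1-\alpha)^a$. Since $1/(2\alpha)\le a\le1/\alpha$, we have $(1-\alpha)/e\le\rho\le e^{-1/2}$. Moreover $g(k)^m\le(1-k/N)^{am}\le\rho^{1+\eta}$. Comparing the factors of $g(n)$ with $1-\alpha$, and using $a\le N/2$, we get
\[
g(n)\ge\rho-\sum_{i=0}^{a-1}\frac{ni}{N(N-i)}\ge\rho-\frac1n .
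\]
Therefore $2\varepsilon\ge\frac{1-\alpha}{e}(1-e^{-\eta/2})-\frac1n\ge\frac{\eta(1-\alpha)}8-\frac1n$.
\end{proof}

\section{Concluding Remarks}

We have determined how many independent fragments a large relational sample contains. With $N$ known, the answer is $\lfloor n/k\rfloor$ for exact simulation. For approximate simulation it is about $(N/k)\ln(N/(N-n))$ when $k\ll N$ and $n/N$ is bounded away from one. With $N$ unknown, it is of order $\varepsilon n/(k\sqrt\tau)$ at error $\varepsilon$. Between these cases, the error is governed by the uncertainty in $1/N$.

Two quantitative questions remain. When $m<\sqrt\tau$ or $\sup\cN<k\tau$, the bounds in Remark \ref{rem:small} can differ by a factor of order $k$. Also, Theorem \ref{thm:known} locates the threshold for known $N$, but it does not say how the error just above the threshold depends on $\tau$.

\appendix

\section{Omitted Proofs}

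\begin{proof}[Proof of Lemma \ref{lem:finger}]
Let $k_0$ and $t_0$ be sufficiently large absolute constants.

\emph{Small parameters.} If $k<k_0$ or $t<t_0$, then $t$ is bounded in terms of the language, and we can take $D=1$. Let $A_1$ consist of $\lfloor N/(2k)\rfloor$ individuals, and let an atom be true exactly when it mentions one of them. Let $z$ indicate that the fragment is not empty. Then $1/4\le\E W_1\le1/2$ and $\Var W_1\le\E W_1$. Also $\Cov(Z_1,W_1)=P[W_1=0]\,\E W_1\ge\E W_1/2$. The required ratio is therefore at least $1/16$, and $\|\E Z\|^2\le1\le C/t$.

\emph{A random template.} Assume now that $k\ge k_0$ and $t\ge t_0$, and put $D=\lfloor t/4\rfloor$. Let $\Lambda$ be an example with $D$ \emph{rare} elements $1,\dots,D$ and $k^2$ \emph{common} elements, whose atoms are independent fair bits. Call a $k$-subset of its domain \emph{regular} if it has exactly one rare element. Set $z(\gamma)=e_x$ if some regular set induces the type $\gamma$ and every such set has rare element $x$. Otherwise set $z(\gamma)=0$.

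We claim that a fixed regular set with rare element $x$ receives the fingerprint $e_x$ with probability at least $1/2$. List the set as $u=(x,u_2,\dots,u_k)$. If it does not receive $e_x$, then there is a list $u'$ of a regular set not containing $x$ such that $u_i\mapsto u_i'$ is an isomorphism. Let $h$ be the number of positions $i\ge2$ with $u_i'\ne u_i$. The rare element of $u'$ is at position $1$ or at one of these $h$ positions. For a given $h$, there are thus at most $\binom{k-1}{h}(h+1)Dk^{2h}\le(h+1)Dk^{3h}$ candidates $u'$.

Fix a candidate. Assign to each pair of elements the parity of the number of true atoms that mention exactly this pair. These parities are independent fair bits, and isomorphisms preserve them. At least $h(k-2)/2$ pairs in $\{u_2,\dots,u_k\}$ contain a moved element, and at most $h/2$ of those pairs are mapped to themselves. We obtain at least $h(k-3)/2$ equations between the parities of two different pairs. The map on pairs is injective, so these equations form disjoint paths and cycles of length at least two. At least half of them are therefore linearly independent, and they all hold with probability at most $2^{-h(k-3)/4}$.

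None of these equations involves $x$. Given all atoms that do not mention $x$, the atoms over $u$ that do mention $x$ take the required values with probability $1/\tau$. For $k\ge k_0$, the probability of failure is thus at most
\[
\frac D\tau\sum_{h\ge0}(h+1)\bigl(k^32^{-(k-3)/4}\bigr)^h\le\frac{2D}\tau\le\frac12 ,
\]
which proves the claim.

\emph{The global example.} Replace each rare element $x$ by a class $A_x$ of $\lfloor N/(kD)\rfloor$ individuals. Distribute the remaining individuals as evenly as possible over the common elements. An atom of $\aleph$ is true when its image in $\Lambda$ is true. (For simple graphs, the classes are independent sets.) We have $1/(2D)\le\E W_x\le1/D$ and $\Var W_x\le1/D$.

Call $S$ regular if it maps injectively onto a regular set. Given that $S$ contains a particular rare individual, draw its other members one at a time. At each step at least $N/2$ individuals remain. At most $N/k$ of them are rare, and at most $k\cdot N/k^2$ lie in a common class that has already been used. So $S$ is regular with conditional probability at least $(1-4/k)^k\ge e^{-5}$. Summing over the rare individuals, we see that $S$ is regular with probability at least $e^{-5}/2$.

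Let $r_x$ be the probability that $S$ is regular, meets $A_x$ and has fingerprint $e_x$. Put $\beta=e^{-5}/16$. By the claim, we can fix $\Lambda$ so that $\sum_xr_x\ge4\beta$. Since $r_x\le1/D$, at least $3\beta D$ indices satisfy $r_x\ge\beta/D$. Since $\sum_x\E Z_x\le1$, at most $\beta D$ indices satisfy $\E Z_x>1/(\beta D)$. Keep the indices with $r_x\ge\beta/D$ and $\E Z_x\le1/(\beta D)$, of which there are at least $2\beta D$, and drop all other coordinates of $z$. Then $\|\E Z\|^2\le1/(\beta D)\le C/t$. For each kept index and $t\ge t_0$,
\[
\Cov(Z_x,W_x)\ge\frac\beta D-\frac1{\beta D^2}\ge\frac\beta{2D}.
\]
The sum in the statement is therefore at least $2\beta D\cdot\beta^2/(4D)=\beta^3/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Put $s=\|q'\|$, $y=q'-q$ and $H_{ab}=\langle Z^a-q',Z^b-q'\rangle$. Then
\[
T=\sum_{a<b}H_{ab}+(m-1)\sum_a\langle Z^a-q',y\rangle+\binom m2\|y\|^2 .
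\]
The covariance matrix $\Sigma$ of $Z^1$ satisfies $0\preceq\Sigma\preceq\operatorname{diag}(q')$, so $\|\Sigma\|\le s$ and $\tr\Sigma^2\le s^2$. Also $\|Z^a-q'\|^2\le2$. Hence
\[
|H_{ab}|\le2,\qquad\E H_{ab}^2\le s^2,\qquad\E[H_{ab}^2\mid Z^a]\le2s .
\]

Expand the fourth power of $\sum_{a<b}H_{ab}$. Each term corresponds to a multigraph with four edges, and its expectation vanishes if some vertex has degree one. The remaining terms are of three kinds.
\begin{itemize}
\item On two vertices, the expectation is $\E H_{12}^4\le4s^2$.
\item On three vertices, it is $\E[H_{12}^2H_{13}^2]$ or $\E[H_{12}^2H_{13}H_{23}]$. Integrating over $Z^3$ first shows that both are at most $2s^3$.
\item On four vertices, it is $(\tr\Sigma^2)^2$ or $\tr\Sigma^4$, and both are at most $s^4$.
\end{itemize}
The first sum in $T$ therefore has $L^4$ norm at most $C(1+ms)$.

The variables $\langle Z^a-q',y\rangle$ are independent and centered. They are bounded by $2\|y\|$ and have variance at most $s\|y\|^2$. Their sum thus has fourth moment at most $(3m^2s^2+4ms)\|y\|^4$. So the second term of $T$ has $L^4$ norm at most
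\[
Cm\|y\|\sqrt{1+ms}\le C\bigl(1+ms+m^2\|y\|^2\bigr).
\]
The lemma follows because $ms\le m\|q\|+m\|y\|\le m\|q\|+1+m^2\|y\|^2$.
\end{proof}

\end{document}
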